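# Sharp Bounds for Evaluating Kernel Density Estimates from Stored Sums

Claude

*Autonomous unpublished manuscript*

*Abstract*—Devroye and Machell showed that evaluating a kernel density estimate by visiting the data in the window has average cost of order $nh^d\int f^2$. For $d\ge2$ and kernels that are polynomial on a ball, we give an exact data structure with expected evaluation time $O(\log n+(nh^d)^{1-1/d}\int f^{2d/(d+1)})$ for all densities $f$ and all $h\ge n^{-1/d}$. It is built without knowing $f$ or $h$, in linear expected time when this integral and a logarithmic moment are finite. When $h\to0$ and $nh^d\to\infty$, the order $(nh^d)^{1-1/d}$ cannot be lowered, for any density, by a scheme with linear setup that forms window sums by linear operations with bounded coefficients. In a related model we determine, up to factors depending only on $d$, how many data must be inspected on average when $m$ sums are stored and $h^{-d}\ll m\ll n$.

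*Index Terms*—Density estimation, expected time, lower bounds, quadtrees, range searching.

## I. Introduction

Let $X,X_1,\dots,X_n$ be independent random vectors in $R^d$ with density $f$ and law $\mu$. We want to preprocess $X_1,\dots,X_n$ so that

$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK((x-X_i)/h)$$

can be computed quickly and exactly. The kernel is a fixed polynomial on the closed unit ball and zero outside it, as are the Epanechnikov and uniform kernels. After expanding the polynomial, it suffices to compute a bounded number of *window sums*

$$\sum_{i:\,X_i\in B(x,h)}w_i, \tag{1}$$

where $B(x,h)$ is a closed ball and the weights $w_i$ do not depend on $x$ or $h$.

As in Devroye and Machell [14], $\bar T_s$ is the expected setup time, $T_e(x)$ is the evaluation time at $x$, $\bar T_e=E\,T_e(X)$, and $T_e^*=E\sup_xT_e(x)$. A structure is *specific* if it is built for one bandwidth, and *open* if the bandwidth can be chosen afterwards.

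Theorem 2.1 of [14] counts the data in the window. Their expected number is asymptotically proportional to $nh^df(x)$ at almost every $x$, to $nh^d\int f^2$ on average, and, if $nh^d/\log n\to\infty$, to $nh^d\operatorname{ess\,sup}f$ in the worst case. Theorem 2.2 there attains these costs with linear setup under a tail condition. The proofs are for $d=1$, where [14] also achieves evaluation time $O(\log n)$. For $d\ge2$, the authors note that both theorems extend, and suggest without proof that a specific structure could reach $(nh^d)^{1-1/d}$.

We take $d\ge2$ throughout, and put

$$\gamma=\frac{d-1}{d+1},\qquad p=1+\gamma=\frac{2d}{d+1},\qquad q=\frac p{p-1}=\frac{2d}{d-1}.$$

There are three main results.

1) An open structure replaces $nh^d\int f^2$ by $\log n+(nh^d)^{1-1/d}\int f^p$ for all $h\ge n^{-1/d}$. Its expected setup time is linear if $\int f^p$ and $E\log^+|X|$ are finite (Theorem 2.1).

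2) If $h\to0$ and $nh^d\to\infty$, every linear scheme for (1) with bounded coefficients and linear setup needs order $(nh^d)^{1-1/d}$ terms. This holds for every density, with subtraction allowed (Theorem 3.1).

3) If $h\to0$ and $m$ sums are stored, with $h^{-d}\ll m\ll n$, the least number of data inspected is governed by $\|f\|_p^2$ on average and, up to an additive logarithm, by $\|f\|_d$ in the worst case (Theorem 3.2). Here inspected data must enter with bounded coefficients. These norms take the places of $\int f^2$ and $\operatorname{ess\,sup}f$.

Most later progress on (1) comes from range searching. The exact updating method of Langrené and Warin [18] needs a box-shaped support and a grid of evaluation points. For balls, the partition trees of Agarwal, Matoušek and Sharir [4] have linear storage, expected setup time $O(n^{1+\epsilon})$, and query time $n^{1-1/d}\log^{O(1)}n$. More storage gives faster queries [2], [3]. For $d=2$ and a radius fixed in advance, Wang [23] obtains query time $O(\sqrt n)$ with linear storage, and a corresponding trade-off. These bounds do not adapt to $f$. On some densities our structure is faster, by a power of $n$, than every method based on a single hierarchy of subsets (Property 3.1).

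Our tables derive from the halfbox quadtrees of approximate range searching [5], [15]. Afshani and Cheng [1] use similar slabs for exact reporting among uniform points in the plane. We add a splitting rule and a treatment of overfull slabs, which give bounds for arbitrary densities without logarithmic factors.

As for lower bounds, Arya, Mount and Xia [6] obtain the exponent $1-1/d$ for halfspaces and linear storage, up to logarithms, with convex stored sets and no subtraction. With subtraction, Larsen [19] bounds the product of update and query times, and Chazelle [11] proves an $n\log n$ bound for $n$ queries. Theorem 3.1 restricts the setup time, but neither the shapes of the stored sets nor the update time.

We use exact real arithmetic with truncation. The smallest dyadic cube containing two points is found in constant time [16, ch. 2], and the constant-degree algebraic operations of [2] have unit cost. All costs and coefficients are assumed measurable. Constants in $\lesssim$ and $\gtrsim$ depend only on $d$, except that in Theorem 2.1 they may also depend on $K$ and on the exponent $\tau$ chosen below.

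## II. An Open Data Structure

### A. The Tree

Fix a length $\theta\ge1/n$. The structure will serve every $h\ge\theta$. Consider the half-open dyadic cubes with sides $\theta2^j$, $j$ an integer. For a cube $Q$ of side $\ell$, put $r=\theta/\ell$, and let $N(Q)$ count its data.

Call $Q$ *crowded* if $N(Q)>\max(1,r)$. Ancestors of crowded cubes are crowded. A *bucket* is a cube with a crowded parent and $2\le N(Q)\le r$. The buckets are disjoint.

In each orthant we build a compressed quadtree. Its leaves are the buckets and the data in no bucket. Its internal nodes are the crowded cubes with at least two nonempty children. There are $O(n)$ nodes, and each stores its total weight.

To evaluate (1), cover $B(x,h)$ by at most $3^d$ dyadic cubes with side in $[h,2h)$. Find the highest node inside each by binary search in the preorder list of nodes, and descend from there. Call a cube *crossed* if its closure meets the sphere $\partial B(x,h)$. A node that is not crossed contributes all its weight or none, and a single datum is tested directly. At a crossed internal node we visit the children. At a crossed bucket we use a table.

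### B. The Tables

We need the following case of the trade-off for semialgebraic range searching [2, Appendix], also quoted in [1].

*Let $1<\beta<d+1$ and $\tau>(d-1)(d+1-\beta)/d^2$. Any $L$ weighted points in $R^d$ can be preprocessed in expected time and storage $O(L^\beta)$, so that the weight of any ball is found in time $O(L^\tau)$. The weights are only added, over disjoint sets.*

For $d=2$, take $\beta=5/3$ and any $\tau\in(1/3,5/12)$. For $d\ge3$, take $\beta=2$ and any $\tau\in((1-1/d)^2,\gamma)$. In both cases

$$\beta\le2,\qquad (\beta-1)\frac{d+1}d\le d-1,\qquad \tau<\frac\beta q\le1-\frac1d. \tag{2}$$

Let $Q$ be a bucket with center $z$. Put $\delta=\ell/r$ and

$$U_r=\{u\in r^{-1}\mathbb Z^d:\ \big||u|-1\big|\le2\sqrt d/r\},$$

so that $|U_r|\lesssim r^{d-1}$. For each $u\in U_r$, divide $Q$ into $O(r)$ *layers* according to the value $i=\lfloor\langle y-z,u\rangle/\delta\rfloor$. Let $L(u,i)$ count the data in a layer. Store the cumulative weights of the layers, and build the structure just quoted on each nonempty layer. The storage and expected time are $O(W(Q))$, where

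$$W(Q)=r^d+\sum_{u,i}L(u,i)^\beta .$$

Suppose that $Q$ is crossed. Put $F(y)=(|y-x|^2-h^2)/(2h)$ and $v=(z-x)/h$. Round the coordinates of $v$ down to multiples of $1/r$. The resulting vector $u$ is in $U_r$, since $\ell/h\le1/r$. From $F(y)=F(z)+\langle y-z,v\rangle+|y-z|^2/(2h)$ we get

$$|F(y)-F(z)-\langle y-z,u\rangle|\le\frac{d\delta}2+\frac{d\delta}8<d\delta,\qquad y\in Q. \tag{3}$$

Let $j=\lfloor-F(z)/\delta\rfloor$. By (3), layers with $i<j-d$ lie inside the ball, and layers with $i>j+d$ lie outside. We read one cumulative weight and query the remaining $2d+1$ layers.

Set $c_Q=1+\sum_{|i-j|\le d}L(u,i)^\tau$ for a crossed bucket, $c_Q=1$ for a crossed crowded cube, and $c_Q=0$ otherwise. Then

$$T_e(x)\lesssim\log n+C(x,h),\qquad C(x,h)=\sum_{Q:\,\ell<2h}c_Q .$$

### C. Expected Times

Write $\Lambda=(n\theta^d)^\gamma\int f^p$ and $H=(h/\theta)^{d-1}$. All proofs are in the Appendix.

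**Theorem 2.1.** *Let $d\ge2$, $n\ge2$ and $h\ge\theta\ge1/n$. For all densities $f$, the expected storage is $\lesssim n(1+\Lambda)$, and*

$$\bar T_s\lesssim n\big(1+\Lambda+\min(\log n,E\log^+|X|)\big).$$

*Furthermore:*

*a) If $\theta=n^{-1/d}$ and $h\to0$, then for almost all $x$,*

$$\limsup_{n\to\infty}\frac{E\,C(x,h)}{(nh^d)^{1-1/d}}\lesssim(1+f(x))^{1-1/d}.$$

*b) $E\,C(X,h)\lesssim H\Lambda$. More strongly,*

$$E\sup_{h\ge\theta}\ (\theta/h)^{d-1}\int C(x,h)f(x)\,dx\lesssim\Lambda .$$

*c) $E\sup_xC(x,h)\lesssim\log n+H(1+n\theta^d\operatorname{ess\,sup}f)^{\max(\gamma,\tau)}$.*

The exponent in c) is $\gamma$ for $d\ge3$, and can be taken arbitrarily close to $\gamma=1/3$ for $d=2$. The second form of b) covers bandwidths chosen from the data.

For $\theta=n^{-1/d}$ we have $\Lambda=\int f^p$, and therefore

$$\bar T_e\lesssim\log n+(nh^d)^{1-1/d}\int f^{2d/(d+1)} . \tag{4}$$

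Linear setup requires only a logarithmic moment in the tails, whereas the condition in [14] forces $E|X|<\infty$. At the other end, $\theta=h$ gives $\bar T_e\lesssim\log n+(nh^d)^\gamma\int f^p$, and the setup costs at most a constant times $n$ times this bound.

## III. Specific Data Structures and Lower Bounds

The schemes of this section may use full knowledge of $f$, $h$ and the positions of the data. Searching is free. A scheme must produce (1) for all real weights, as the structure of Section II does.

### A. Linear Setup

Start with $y_i=w_i$, $i\le n$. Each of $S$ setup steps appends a linear combination of two earlier values, with coefficients in $[-1,1]$. An evaluation writes (1) as $\sum_jc_j(x)y_j$, with $|c_j(x)|\le1$. Let $J(x)$ count the nonzero coefficients.

**Theorem 3.1.** *Let $d\ge2$, $h\to0$ and $nh^d\to\infty$. Let $f$ be any density, and let $a>0$ satisfy $P(f(X)\ge a)\ge1/2$. For all sufficiently large $n$, every such scheme has*

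$$E\,J(X)\ge c_1(nh^da)^{1-1/d}\exp(-c_2E(S)/n),$$

*where $c_1,c_2>0$ depend only on $d$.*

Our structure is such a scheme, with $E(S)\lesssim n(1+\Lambda)$ and $J\lesssim1+C$. Hence, whenever $\int f^p<\infty$, the least expected number of terms under linear setup has exact order $(nh^d)^{1-1/d}$. Knowing $h$ in advance does not change this order, and neither does subtraction.

### B. A Given Number of Stored Sums

Now allow $m$ arbitrary linear forms in the weights, computed at no charge. An evaluation writes (1) as an arbitrary combination of these forms plus $\sum_ie_i(x)w_i$, with $|e_i(x)|\le1$. Let $D(x)$ count the nonzero $e_i(x)$, that is, the data inspected. For $m=0$ this is the quantity in Theorem 2.1 of [14].

Call the scheme *fixed* if it comes from an identity

$$1_{B(x,h)}(y)=\sum_{j=1}^mc_j(x)\phi_j(y)+e(x,y),\qquad|e|\le1,$$

chosen before the data are drawn. Its stored forms are $\sum_i\phi_j(X_i)w_i$.

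**Theorem 3.2.** *Let $d\ge2$, let $f$ be any density, and put $\Delta=nh^{d-1}m^{-1/d}$.*

*a) For all $h>0$ and $m\ge m_0(d)$, there is a fixed scheme with $E\,D(X)\lesssim\Delta\|f\|_p^2$, and one with $E\sup_xD(x)\lesssim\Delta\|f\|_d+\log(mn)$.*

*b) Let $h\to0$ and $mh^d\to\infty$. If $m=o(n)$, or if the schemes are fixed, then*

$$\liminf\frac{E\,D(X)}\Delta\gtrsim\|f\|_p^2,\qquad \liminf\frac{\sup_xE\,D(x)}\Delta\gtrsim\|f\|_d,$$

*whether or not these norms are finite.*

The norms arise from dividing the storage among regions of different density, much as in Zador's quantization formula [24]. For $m=n\Lambda$ one has $\Delta\|f\|_p^2=H\Lambda$. Thus, when $1\le\Lambda<\infty$, $h\to0$ and $nh^d\to\infty$, our structure does as well, apart from its initial search, as the best fixed scheme of comparable size designed for the true $f$ and $h$.

### C. A Single Hierarchy

In a $k$-$d$ tree, a ball tree or a partition tree, any two stored subsets are nested or disjoint. This restriction is costly near a peak.

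**Property 3.1.** *Let $f$ be proportional to $|x|^{-\alpha}$ on the unit ball and zero elsewhere, with $d^2/(2d-1)<\alpha<(d+1)/2$. Let $h\to0$ and $nh^d\to\infty$. Suppose that the stored subsets are pairwise nested or disjoint, and that the data in $B(x,h)$ are written as a union of $J(x)$ of them. Then, for some $c>0$ and all large $n$,*

$$E\,J(X)\ge c\,(nh^d)^{1-1/d}\,h^{d-\alpha(2-1/d)}.$$

The last exponent is negative, while $\int f^p<\infty$. For $h=n^{-1/(d+4)}$, the bound (4) is therefore smaller by a power of $n$, with linear expected setup and storage.

### D. Summary of Complexities

Put $k=nh^d\ge1$. The table assumes the tail conditions mentioned above and finiteness of the last column. Additive $\log n$ terms are omitted.

| Structure | $\bar T_s$ | $\bar T_e$ | Factor in $\bar T_e$ |
|---|---|---|---|
| Buckets of [14] | $O(n)$ | $O(k)$ | $\int f^2$ |
| Section II, $\theta=n^{-1/d}$ | $O(n)$ | $O(k^{1-1/d})$ | $\int f^p$ |
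| Section II, $\theta=h$ | $O(nk^\gamma)$ | $O(k^\gamma)$ | $\int f^p$ |

## IV. Remaining Questions

The lower bounds concern linear schemes for (1), not arbitrary algorithms for $f_n$. We have not proved Theorem 3.2 b) for data-dependent schemes with $m\ge n$, the class containing our own structure. For that class, Theorem 3.1 gives the optimal order under linear setup, but not the optimal dependence on $f$. We also do not know whether an open structure can attain the worst-case factor $\|f\|_d$.

## Appendix with Proofs

Let $f^*$ be the centered maximal function of $f$. We use $f\le f^*$ almost everywhere, and $\|f^*\|_s\lesssim\|f\|_s$ for $s=p,d$. Sums over $r$ run over powers of two.

Suppose that a class of sets has at most $s$ traces on any $2n$ points. The relative Vapnik–Chervonenkis inequality [8, Sec. 5] says that, with probability at least $1-4se^{-t/4}$, all its members satisfy $N(A)-n\mu(A)\le\sqrt{tN(A)}$. Consequently,

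$$E\sup_A\,(N(A)-2n\mu(A))_+\lesssim\log(2s). \tag{5}$$

### Proof of Theorem 2.1

Let $\rho_{kj}$ be the distance from $X_k$ to its $j$th nearest neighbor. Define

$$R_k=\Big(\theta^d\max_{1\le j<n}\frac j{\rho_{kj}^d}\Big)^{1/(d+1)},\qquad Z=\sum_kR_k^{d-1}.$$

For a crowded cube, put $W(Q)=r^d$.

**Lemma 1.** *Summing over all crowded cubes and buckets, $\sum W(Q)\lesssim Z$. Also, $EZ\lesssim n\Lambda$.*

*Proof:* If $X_k$ lies in a crowded cube, then more than $r/2$ other data are within distance $\sqrt d\,\ell$ of it. Hence $r\lesssim R_k$. Passing to the parent gives the same bound for buckets. Since a crowded cube has $N(Q)>r$,

$$\sum_{Q\text{ crowded}}r^d\le\sum_k\ \sum_{Q\ni X_k,\ Q\text{ crowded}}r^{d-1}\lesssim Z.$$

The terms $r^d$ of the buckets are charged to their parents.

Now let $X_k$ lie in a bucket, and let $L_k(u)$ count the data in its layer for direction $u$. Another datum of the bucket, at distance $\rho$, shares this layer for $\lesssim r^{d-1}\delta/\rho$ directions. Indeed, $\delta/\rho\gtrsim1/r$, so the grid cells of side $1/r$ at these directions lie within $O(\delta/\rho)$ of a hyperplane through the origin and within $O(1/r)$ of the unit sphere. That region has volume $O(\delta/(\rho r))$.

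Using $1/\rho_{kj}\le\theta^{-1}R_k^{(d+1)/d}j^{-1/d}$, $\delta=\theta/r^2$ and $r\lesssim R_k$, we find

$$\sum_uL_k(u)\lesssim r^{d-1}\Big(1+\sum_{j<N(Q)}\frac\delta{\rho_{kj}}\Big)\lesssim r^{d-1}(R_k/r)^{(d+1)/d}.$$

This step is a discrete form of Hedberg's inequality [17]. Jensen's inequality and (2) now give

$$\sum_{u,i}L(u,i)^\beta=\sum_{X_k\in Q}\sum_uL_k(u)^{\beta-1}\lesssim\sum_{X_k\in Q}r^{d-1}(R_k/r)^{(\beta-1)(d+1)/d}\lesssim\sum_{X_k\in Q}R_k^{d-1}.$$

The buckets are disjoint, so the first claim follows.

Given $X_k=y$, the numbers $\xi_j=\mu(B(y,\rho_{kj}))$ are the order statistics of $n-1$ uniform variables, and $\xi_j\lesssim\rho_{kj}^df^*(y)$. By Daniels' theorem [13], $P(\max_jj/\xi_j\ge(n-1)t)=1/t$ for $t\ge1$. Since $\gamma<1$,

$$E(R_k^{d-1}\mid X_k=y)\lesssim(n\theta^df^*(y))^\gamma .$$

Finally, $\int f(f^*)^\gamma\le\int(f^*)^p\lesssim\int f^p$. ∎

*Setup and storage:* Lemma 1 accounts for the tables. The tree is built in linear time from the data listed in depth-first dyadic order [10], [16]. A cube with $r\ge n$ is never crowded, so its contents need no ordering. Data with $|X_i|\le n$ therefore have keys of $O(\log n)$ bits, and radix sorting takes time $O(n)$. The others are sorted by comparisons and merged in. Their expected cost is $O(n\log n\,P(|X|>n))$, and $\log n\,P(|X|>n)\le\min(\log n,E\log^+|X|)$.

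*Proof of A:* Charge each crossed bucket to its parent. A cube is crowded with probability at most $\min(1,n\mu(Q)/r)$, so

$$E\,C(x,h)\lesssim\sum_{Q\text{ crossed},\ \ell<2h}(1+r)^\tau\min(1,n\mu(Q)/r).$$

Let $f_\epsilon^*$ be the maximal function restricted to radii below $\epsilon$. For small $h$ and all $y$ in the tripled cube $3Q$, we have $n\mu(Q)\lesssim r^{-d}f^*_\epsilon(y)$. If $Q$ is crossed, then $3Q$ contains a fraction $\gtrsim1/(Hr^{d-1})$ of the sphere. The tripled cubes of one size have bounded overlap. Hence $E\,C(x,h)/H$ is at most a constant times the average, over $y\in\partial B(x,h)$, of

$$\sum_rr^{d-1}(1+r)^\tau\min(1,r^{-d-1}f_\epsilon^*(y))\lesssim(1+f_\epsilon^*(y))^\omega,\qquad\omega=\frac{d-1+\tau}{d+1}.$$

By (2), $\omega<1-1/d$. The weak $L^1$ maximal inequality therefore puts $(1+f^*_\epsilon)^\omega$ locally in $L^s$ for some $s>d/(d-1)$. The spherical averages of any such function converge to it almost everywhere as the radius tends to zero, by Stein [22] for $d\ge3$ and Bourgain [9] for $d=2$. Let $\epsilon\downarrow0$ along a sequence. Then $f_\epsilon^*(x)\to f(x)$ almost everywhere, which proves a).

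*Proof of B:* Put $s=\beta/\tau>q$. We first show that for $t\in\{1,s\}$, and every crowded cube or bucket with $\ell<2h$,

$$\int c_Q^t\,dx\lesssim h^{d-1}\ell\,r^{-d}W(Q). \tag{6}$$

The centers $x$ for which $Q$ is crossed have volume $\lesssim h^{d-1}\ell$. This handles crowded cubes and the constant term for buckets.

If a given layer $(u,i)$ is queried, then $v=(z-x)/h$ lies in a given cube of side $1/r$, and $|v|^2=1+2F(z)/h$ lies in a given interval of length $O(\delta/h)$. These $v$ have volume $\lesssim r^{1-d}\delta/h$. For large $r$, this follows by integrating along a coordinate that stays away from zero on the cube. For bounded $r$, use the volume of the whole spherical shell. The corresponding $x$ thus have volume $\lesssim h^{d-1}\ell r^{-d}$. Since $L^{\tau t}\le L^\beta$, (6) follows.

Let $a_\ell=(h/\ell)^{d-1}$, and let $g_\ell=a_\ell^{-1}\sum c_Q$, with the sum over cubes of side $\ell$. At most $O(a_\ell)$ of these are crossed, so $g_\ell^t\lesssim a_\ell^{-1}\sum c_Q^t$. By (6) and the identity $(d-1)(q-1)=d+1$,

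$$a_\ell^q\int(g_\ell+g_\ell^s)\,dx\lesssim h^{2d}\theta^{-d}\sum_{Q\text{ of side }\ell}W(Q). \tag{7}$$

Define $G(x)$ by $G^q=\sum_\ell a_\ell^q(g_\ell+g_\ell^s)$. Where $G>0$, we have $g_\ell\le\min\{(G/a_\ell)^q,(G/a_\ell)^{q/s}\}$. The $a_\ell$ form a geometric progression, so

$$C(x,h)=\sum_\ell a_\ell g_\ell\le G\sum_\ell\min\{(G/a_\ell)^{q-1},(a_\ell/G)^{1-q/s}\}\lesssim G.$$

By (7) and Lemma 1, for every set of distinct data and every $h\ge\theta$,

$$\|C(\cdot,h)\|_q\lesssim h^{d-1}(Z/\theta^d)^{1/q}.$$

By the inequalities of Hölder and Jensen, the expected supremum in b) is

$$\lesssim\theta^{d-1}\|f\|_p\,(n\Lambda/\theta^d)^{1/q}=\Lambda .$$

*Proof of C:* Assume that $f$ is bounded, and put $r_0=(1+n\theta^d\operatorname{ess\,sup}f)^{1/(d+1)}$. Apply (5) to spherical shells. There is a random variable $Y\ge0$ with $EY\lesssim\log n$ such that, for all $x$ and all $0<t\lesssim1$,

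$$\#\{i:|F(X_i)|\le t\theta\}\lesssim Hr_0^{d+1}t+Y. \tag{8}$$

There are $\lesssim Hr_0^{d-1}$ crossed cubes with $\ell<2h$ and $r\le r_0$. A crossed crowded cube with $r>r_0$ holds more than $r$ data, all with $|F|\lesssim\theta/r$. By (8), the number of such cubes is

$$\lesssim\sum_{r>r_0}\frac{Hr_0^{d+1}/r+Y}r\lesssim Hr_0^{d-1}+Y.$$

Passing to parents gives the same bound for the number of crossed buckets.

By (3), the data in queried layers have $|F|\lesssim\theta/r^2$. Since the buckets are disjoint, (8) bounds the cost of all layers with $r>r_0$ by $O(Hr_0^{d-1}+Y)$. For each $r$ with $2\le r\le r_0$, there are $O(Hr^{d-1})$ queried layers. By Hölder's inequality, their cost is

$$\lesssim(Hr^{d-1})^{1-\tau}(Hr_0^{d+1}r^{-2}+Y)^\tau\le Hr^{d-1}(r_0/r)^{(d+1)\tau}+(Hr^{d-1})^{1-\tau}Y^\tau.$$

As $\tau\ne\gamma$, summing these geometric series gives $O(Hr_0^{(d+1)\max(\gamma,\tau)}+Y)$. ∎

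### A Spectral Lemma

Define $(Mw)(x)=\sum_iw_i1_{B(x,h)}(X_i)$. Both lower bounds rest on the singular values of $M$. Volume is denoted by $|\cdot|$.

**Lemma 2.** *There are constants $\eta\in(0,1)$ and $\kappa,c>0$, depending only on $d$, with the following property. Take finitely many disjoint cubes $\Gamma_k$ and positive numbers $a_k,b_k,t_k$. Suppose that $A_k=\Gamma_k\cap\{f\ge a_k\}$ has volume at least $(1-\eta)|\Gamma_k|$, and that $na_kt_k^d\ge\kappa$. Let $\nu$ have density $\sum b_k1_{A_k}$. If $h$ and $\max t_k/h$ are small enough, depending on the cubes, then with probability at least $1/2$ the singular values of $M:R^n\to L^2(\nu)$ satisfy*

$$\sigma_j^2\gtrsim nh^{d-1}\min_ka_kb_kt_k^{d+1}\qquad\text{for all }j\le c\sum_k|\Gamma_k|t_k^{-d}.$$

*Proof:* We construct many weight vectors with disjoint supports whose images have a well-behaved Gram matrix.

Let $e_1$ be the first coordinate vector. Choose points $z_1,\dots,z_l$ in the interior of $B(-e_1/4,1/20)$ at which interpolation by polynomials of degree at most $d+1$ is uniquely solvable. Put $z_0=e_1/4$. Surround these points by small disjoint balls $I_0,\dots,I_l$ of equal volume $v$, with $I_0\subset B(e_1/4,1/20)$ and the others inside $B(-e_1/4,1/20)$. By continuity, if the balls are small enough, every choice of $y_i\in I_i$ admits uniformly bounded coefficients $\alpha_i$, with $\alpha_0=1$, such that

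$$\sum_i\alpha_i\pi(y_i)=0\quad\text{for all polynomials }\pi\text{ of degree at most }d+1. \tag{9}$$

In $\Gamma_k$, take the cells $Q$ of a grid of side $t=t_k$ that are at distance at least $2h$ from the boundary. Each contains scaled copies $I_i^Q$ of the balls, placed relative to its center $o$. Let $G_Q$ be the set of $x$ for which $B(x,h)$ contains $I_0^Q$ and misses all the other $I_i^Q$.

Suppose that $x=o+\rho e$, with $|e|=1$, $\langle e,e_1\rangle\ge0.9$ and $|\rho-h|\le t/10$. For $y\in Q$ we have $|x-y|=\rho-\langle y-o,e\rangle+O(t^2/h)$. The inner product is at least $0.175t$ on $I_0^Q$, and at most $-0.175t$ on the other balls. Thus $x\in G_Q$, and $|G_Q|\gtrsim h^{d-1}t$. Also, each $x$ belongs to $O((h/t)^{d-1})$ sets $G_Q$, because its sphere must meet $Q$.

Call $Q$ *regular* if $A_k$ covers at least half of $G_Q$ and half of every $I_i^Q$. We have

$$\sum_Q|G_Q\setminus A_k|\lesssim(h/t)^{d-1}\eta|\Gamma_k|,\qquad\sum_{Q,i}|I_i^Q\setminus A_k|\le\eta|\Gamma_k|.$$

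So only $O(\eta|\Gamma_k|t^{-d})$ cells are irregular. For small $\eta$, at least $|\Gamma_k|t^{-d}/2$ are regular.

Call a regular cell *good* if each of its balls holds at least $n_k=\lceil na_kt^dv/4\rceil$ data. For large $\kappa$, Chebyshev's inequality makes this happen with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, at least half of all regular cells are good. Assume this event.

In a good cell, form $n_k$ disjoint tuples with one datum from each ball. Give each tuple its coefficients from (9), divided by $\sqrt{n_k}$. The resulting vectors $w_Q$ have disjoint supports, and

$$\|w_Q\|_2\lesssim1,\qquad\|w_Q\|_1\lesssim\sqrt{n_k},\qquad Mw_Q=\sqrt{n_k}\ \text{ on }G_Q.$$

Put $s_k=b_kn_kh^{d-1}t_k$ and $g_Q=Mw_Q/\sqrt{s_k}$. The Gram matrix of the $g_Q$ in $L^2(\nu)$ has diagonal entries $\gtrsim1$. We claim that its operator norm is $\lesssim1$.

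Functions from different $\Gamma_k$ have disjoint supports, and $\nu\le b_k\,dx$ on $\Gamma_k$. So it suffices to treat one $k$, with the measure $b_k\,dx$. Group the cells by placing their centers in a grid of side $h/(2\sqrt d)$. The supports belonging to different groups have bounded overlap, so it suffices to treat one group. Its diameter is at most $h$.

We have $|B(0,h)\cap B(z,h)|=h^d\varphi(|z|/h)$, where $\varphi(u)$ is a constant multiple of $\int_{u/2}^1(1-s^2)^{(d-1)/2}ds$ and is smooth on $[0,1]$. For $0<|z|\le h$, the derivatives in $z$ of order $j\ge1$ are therefore $O(h^{d-1}|z|^{1-j})$. Apply (9), with the Lipschitz bound for nearby cells and Taylor's formula of degree $d+1$ for the others. This gives

$$b_k\Big|\int g_Qg_{Q'}\,dx\Big|\lesssim(1+\operatorname{dist}(Q,Q')/t)^{-d-1}.$$

The row sums are bounded, which proves the claim.

Comparing trace and norm, a fixed fraction of the eigenvalues of the Gram matrix are $\gtrsim1$. For $\xi$ in the span of their eigenvectors, the vector $w=\sum_Q\xi_Qw_Q/\sqrt{s_k}$ satisfies $\|Mw\|^2\gtrsim|\xi|^2$ and $|w|^2\lesssim|\xi|^2/\min s_k$. The min–max principle completes the proof. ∎

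*Choice of the cubes:* For a dyadic cube $\Gamma$, let $a(\Gamma)$ be the largest $a$ with $|\Gamma\cap\{f<a\}|\le\eta|\Gamma|$. By the Lebesgue density theorem, $\liminf a(\Gamma)\ge f(y)$ as $\Gamma$ shrinks to $y$, for almost all $y$. Let $\psi$ be nondecreasing and lower semicontinuous, with $\psi(0)=0$. By Fatou's lemma, for every $b<\int\psi(f)$ there is a finite family as in Lemma 2 with

$$\sum_k\psi(a_k)|\Gamma_k|>b. \tag{10}$$

### Proof of Theorem 3.1

We apply the determinant method of Morgenstern [21] and Chazelle [11] to the setup alone.

By (10) with $\psi(u)=u1_{\{u>a/2\}}$, choose cubes with $a_k>a/2$ and $\sum a_k|\Gamma_k|\ge1/4$. Take $b_k=a_k$, so that $\nu\le\mu$, and take $t_k=(\kappa/(na_k))^{1/d}=o(h)$. Lemma 2 gives an integer $j\gtrsim n$ such that, with probability at least $1/2$,

$$\sigma_j^2\gtrsim(nh^da)^{1-1/d}/n. \tag{11}$$

Write $M=UV$, where $V$ maps $w$ to $(y_1,\dots,y_{n+S})$ and $(Uy)(x)=\sum c_i(x)y_i$. The squared Hilbert–Schmidt norm of $U$ is at most $\int J\,d\mu$.

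Build $V$ row by row from the identity matrix. At every stage, each existing row $\xi$ satisfies $\xi(V^TV)^{-1}\xi^T\le1$. For the next row, this quadratic form is at most $4$, by the triangle inequality. Appending it thus multiplies $\det V^TV$ by at most $5$. In the end $\det V^TV\le5^S$, and all singular values of $V$ are at least $1$.

Horn's product inequality for singular values and the arithmetic–geometric mean inequality give

$$\sigma_j^{2j}\le\prod_{i\le j}\sigma_i(U)^2\sigma_i(V)^2\le\Big(\frac1j\int J\,d\mu\Big)^j5^S .$$

Hence $\int J\,d\mu\ge j\sigma_j^25^{-S/j}$. With probability at least $1/4$, both (11) and $S\le4E(S)$ hold. Take expectations. ∎

### Proof of Theorem 3.2

*Proof of A:* We use a covering by balls of equal integral, a device of Rozenblum and of Birman and Solomyak (see [7]). Assume that the relevant norm is finite.

Choose a compact set whose complement has mass so small that inspecting all data outside it adds no more than the claimed bound. Let $\Phi>0$ be integrable, let $\kappa_d$ be the overlap constant in Besicovitch's covering theorem, and let $m\ge2\kappa_d$. Around each point of the compact set, take a ball $B$ with $\int_B\Phi=(\kappa_d/m)\int\Phi$. A subcover with overlap at most $\kappa_d$ has at most $m$ balls.

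Split their union into disjoint regions, one inside each ball, and store the weight of each region. Call a ball *small* if its radius $\rho$ is at most $h$, and *large* otherwise. An evaluation adds the regions of the small balls contained in $B(x,h)$, and inspects the remaining data of the window. Within the compact set, each inspected datum lies in a small ball that meets the sphere, or in a large ball.

For the first bound, let $g(y)$ be the average of $f$ over $\partial B(y,h)$, so that $\|g\|_p\le\|f\|_p$. Take $\Phi=(f^*+g^*)^p$. Then $\epsilon=(\int_B\Phi)^{1/p}\lesssim m^{-1/p}\|f\|_p$.

Let $B$ be small and $y\in B$. Any sphere of radius $h$ that meets $B$ has a fraction $\gtrsim(\rho/h)^{d-1}$ of its area in $B(y,3\rho)$. Integrating $g$ over that ball gives

$$P(\partial B(X,h)\text{ meets }B)\lesssim\rho h^{d-1}\inf_Bg^*\le\rho h^{d-1}\epsilon|B|^{-1/p}.$$

Also $\mu(B)\le\epsilon|B|^{1/q}$, and $1/p-1/q=1/d$. So $B$ contributes $\lesssim nh^{d-1}\epsilon^2$ to $E\,D(X)$.

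If $B$ is large and $y\in B$, then $|B\cap B(y,h)|\gtrsim h^d$, and hence $\mu(B(y,h))\lesssim\int_{B\cap B(y,h)}f^*$. By Young's convolution inequality, $B$ contributes at most

$$n\int_Bf(y)\mu(B(y,h))\,dy\lesssim n\epsilon^2\|1_{B(0,h)}\|_{d/(d-1)}\lesssim nh^{d-1}\epsilon^2 .$$

Summing over the balls proves the first bound, since $m\epsilon^2\lesssim m^{-1/d}\|f\|_p^2$.

For the second bound, take $\Phi=(f^*)^d$, so that $\epsilon=(\int_B\Phi)^{1/d}\lesssim m^{-1/d}\|f\|_d$. On any ball $B'$ of radius $t$ we have $f^*\gtrsim\mu(B')/t^d$. Thus, if $B'$ shares a volume $\gtrsim t^d$ with a covering ball, then $\mu(B')\lesssim\epsilon t^{d-1}$. In particular, if the window meets a large ball, then $\mu(B(x,2h))\lesssim\epsilon h^{d-1}$.

Enclose each small ball that meets the sphere in a ball of radius $2\rho$ centered on the sphere. Vitali's lemma gives a disjoint subfamily whose triples cover them all. For this subfamily $\sum\rho^{d-1}\lesssim h^{d-1}$, so the total mass is again $\lesssim\epsilon h^{d-1}$.

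As $x$ varies, only $O(m^{d+1})$ collections of stored regions are used, since each region is used exactly when $x$ lies in a certain ball. The inspected sets therefore have a number of traces polynomial in $m$ and $n$. Now apply (5).

*Proof of B:* The passage from singular values to the number of bounded corrections follows the spectral method for matrix rigidity [20].

First let $m=o(n)$. Fix cubes and numbers $a_k,b_k$ as in Lemma 2, and put

$$\Theta=\sum_k|\Gamma_k|(a_kb_k)^{d/(d+1)},\qquad t=\Big(\frac{c\,\Theta}{2m}\Big)^{1/d},\qquad t_k=t\,(a_kb_k)^{-1/(d+1)}.$$

Then $t_k=o(h)$ and $nt_k^d\to\infty$. By Lemma 2, $\sigma_{2m}^2\gtrsim nh^{d-1}t^{d+1}$ with probability at least $1/2$.

The scheme writes $M$ as an operator of rank at most $m$ plus one whose squared Hilbert–Schmidt norm is at most $\int D\,d\nu$. By the Eckart–Young theorem,

$$E\int D\,d\nu\ge E\sum_{j>m}\sigma_j^2\gtrsim mnh^{d-1}t^{d+1}\gtrsim\Delta\,\Theta^{(d+1)/d}. \tag{12}$$

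For a fixed scheme, the left side equals $n\,(\nu\times\mu)\{e\ne0\}$, so its ratio to $\Delta$ does not depend on the sample size. We may therefore replace $n$ by a larger $n'$ with $m=o(n')$. Thus (12) also holds for fixed schemes.

With $b_k=a_k$, we have $\nu\le\mu$ and $\Theta=\sum a_k^p|\Gamma_k|$. With $b_k=a_k^d/\sum_ja_j^d|\Gamma_j|$, the measure $\nu$ has mass at most one, and $\Theta^{(d+1)/d}=(\sum a_k^d|\Gamma_k|)^{1/d}$. Both claims now follow from (12) and (10), with $\psi(u)=u^p$ and $\psi(u)=u^d$ respectively. ∎

### Proof of Property 3.1

We use a crossing argument in the manner of Chazelle and Welzl [12]. For small $h$, we have $f\ge a=c'h^{-\alpha}$ on $B(0,2h)$. Put $t=(na)^{-1/d}=o(h)$. Place $\gtrsim nah^d$ cubes of side $t$ in $B(0,h)$, at mutual distances at least $t$. Each is occupied with probability at least $1-1/e$.

Order the data so that every stored subset is an interval. Select one datum from each occupied cube, and list the selected data in this order. Given the data, the ball $B(X,h)$ contains exactly one of two consecutive selected points $y,y'$ with probability at least

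$$a\,|B(y,h)\triangle B(y',h)|\gtrsim ah^{d-1}t.$$

A union of $J$ intervals separates at most $2J$ consecutive pairs. Hence

$$E\,J(X)\gtrsim nah^d\cdot ah^{d-1}t=(nh^d)^{1-1/d}a^{2-1/d}h^d.\qquad∎$$
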